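# On the greatest and least stability and quasi-stability radii of a vector combinatorial problem over the partitions of its criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ linear criteria of a combinatorial problem are partitioned into groups, and a trajectory is called efficient if it is Pareto optimal for some group. For a fixed partition, formulas for the stability and quasi-stability radii in the $l_\infty$-metric are known. We study how far they extend to the choice of the partition. We exhibit $\mathcal B_n\exp(-(3+o(1))n)$ of the $\mathcal B_n$ partitions such that both radii can be made positive on any chosen subfamily and zero on the rest. For explicitly listed trajectories, the greatest radii are NP-hard to approximate within any factor $2^{n^k}$, whereas the least radii are computable in polynomial time. For paths in series-parallel digraphs with integer weights from 0 to 21, it is $\Sigma_3^p$-complete to decide whether some partition is quasi-stable, or whether some partition other than the finest is stable.

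**Mathematics subject classification:** 90C29, 90C31, 68Q17.

**Keywords and phrases:** Multiobjectivity, parametric optimality principle, partition of criteria, stability radius, quasi-stability radius, polynomial hierarchy.

## 1 Problem statement

Let $N_m=\{1,\dots,m\}$, let $T\subseteq 2^{N_m}$, $|T|\ge2$, be a set of trajectories, and let $A=[a_{ij}]\in\mathbf R^{n\times m}$. The criteria
$$f_i(t)=\sum_{j\in t}a_{ij},\qquad i\in N_n,$$
are to be minimized.

Let $J\subseteq N_n$ be nonempty. We say that $t$ *beats* $t'$ on $J$ if $f_i(t)<f_i(t')$ for some $i\in J$. It *dominates* $t'$ on $J$ if, in addition, $t'$ does not beat $t$ on $J$. A trajectory is

- *efficient* on $J$ if no trajectory dominates it on $J$;
- *strictly efficient* on $J$ if it beats every other trajectory on $J$;
- *weakly efficient* on $J$ if no trajectory is smaller in all criteria of $J$.

For a partition $\pi$ of $N_n$ into groups, $T^n(A,\pi)$ is the set of trajectories efficient on at least one group. A single group gives the Pareto set. The partition $\pi_0$ into singletons gives the jointly-extremal set $C^n(A)$. The number of partitions is the Bell number $\mathcal B_n$.

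The *stability radius* $\rho_1(A,\pi)$ is the supremum of all $\varepsilon\ge0$ such that $T^n(A+B,\pi)\subseteq T^n(A,\pi)$ whenever $\max|b_{ij}|<\varepsilon$. The reverse inclusion defines the *quasi-stability radius* $\rho_2(A,\pi)$. We call $\pi$ *stable* if $\rho_1>0$ and *quasi-stable* if $\rho_2>0$.

Write $\Delta(t,t')$ for the size of the symmetric difference of $t$ and $t'$, and put
$$\mu(t,J)=\min_{t'\ne t}\ \max_{i\in J}\frac{f_i(t')-f_i(t)}{\Delta(t,t')},\qquad \mu(t,\pi)=\max_{J\in\pi}\mu(t,J).$$
With $\min\emptyset=\infty$, the two theorems of Emelichev, Gurevsky and Platonov [1] read
$$\rho_1(A,\pi)=\min_{t\notin T^n(A,\pi)}\bigl(-\mu(t,\pi)\bigr),\qquad \rho_2(A,\pi)=\min_{t\in T^n(A,\pi)}\mu(t,\pi).\tag{1}$$
In [1] the first formula is written with $t'$ restricted to $T^n(A,\pi)$. Removing this restriction cannot decrease the expression. It cannot increase it either, since a perturbation smaller than $-\mu(t,\pi)$ leaves $t$ dominated on every group.

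Strict efficiency on $J$ means $\mu(t,J)>0$, and weak efficiency means $\mu(t,J)\ge0$. Hence
$$\rho_1=0\iff\text{some }t\notin T^n(A,\pi)\text{ is weakly efficient on a group of }\pi,\tag{2}$$
$$\rho_2=0\iff\text{some }t\in T^n(A,\pi)\text{ is strictly efficient on no group of }\pi.\tag{3}$$
In particular, $\pi_0$ is always stable.

Formulas (1), like the later results for Hölder norms [2–4], concern one given partition. Here we ask whether the least and the greatest radius over all partitions can be found without applying (1) to each of them. Sections 2 and 3 give an example and lower bounds for the greatest radii. Sections 4 and 5 show that, when $T$ is listed explicitly, polynomially many applications of (1) suffice for the least radii.

## 2 Prescribed radii

In this section $T=\{\{1\},\dots,\{m\}\}$. We identify trajectories with the columns of $A$, so $\Delta=2$. Equal columns count as different trajectories.

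Fix $s\ge2$, $d\ge4$ and a set $V$ of $v\ge1$ elements. The $n=v+sd$ criteria are indexed by $V$ and by the sets
$$H_c=\{(c,\alpha):\alpha\in N_d\},\qquad c\in N_s.$$
The criterion $(c,\alpha)$ has *type* $\alpha$, and the criteria in $V$ have no type. Each map $x:V\to N_s$ defines a *standard partition* $\pi_x$ with groups $H_c\cup x^{-1}(c)$, $c\in N_s$.

A *clause* is a tuple $C=(C_1,\dots,C_s)$ of subsets of $V$. The map $x$ *satisfies* it if $i\in C_{x(i)}$ for some $i\in V$.

**Theorem 1.** *Let $\Phi$ be a system of $M\ge0$ clauses, let $\delta\in(0,1]$ be rational, and put $\kappa=1+2(M+v+s)$. In time polynomial in $n$, $M$ and the length of $\delta$, one can construct a matrix $A$ with $n=v+sd$ rows such that*
$$\bigl(\rho_1(A,\pi),\rho_2(A,\pi)\bigr)=\begin{cases}(1/2,\,1/2)&\text{if }\pi=\pi_x\text{ and }x\text{ satisfies }\Phi,\\ (\delta/2,\,0)&\text{if }\pi=\pi_0,\\ (0,\,0)&\text{for every other partition.}\end{cases}$$
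*For $\delta=1$ the entries are nonnegative integers. If also $d\ge2\lceil\log_2\kappa\rceil$, they are at most 21.*

The matrix is assembled from cells and guards. A *cell* is a finite list of vectors in $\{-1,0,\dots,6\}^n$, with repetitions allowed.

Given $\kappa$ cells, assign each a *label* $\lambda\in\mathbf Z_{\ge0}^d$ so that, of any two labels, each is smaller than the other in some coordinate. If $d\ge2\lceil\log_2\kappa\rceil$, the $k$-th label is the $\lceil\log_2\kappa\rceil$-digit binary expansion of $k-1$, followed by its complement and by zeros. Otherwise it is $(k,\kappa-k,0,\dots,0)$.

A vector $o$ of the cell with label $\lambda$ gives a *cell column* with entries
$$3+o_i+8\lambda_\alpha\quad\text{if } i\text{ has type }\alpha,\qquad\qquad 3+o_i\quad\text{if } i\in V.$$
Let $\Lambda$ be the largest entry of a label, and put $L=10+8\Lambda$. All entries of cell columns lie in $[2,L-1]$. The remaining columns are the *guards*:

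- for each criterion $i$, the column $z^i$, equal to $0$ at $i$ and $L$ elsewhere;
- the column $z^*$, equal to $\delta$ at $(1,1)$ and $(1,2)$ and to $L+1$ elsewhere;
- for $k\in\{1,2\}$ and $\alpha\in N_d$, the column $w^{k,\alpha}$, equal to $L+2$ at $(k,\alpha)$, to $L+3$ at the other criteria of type $\alpha$, and to $0$ elsewhere.

With binary labels, all entries are at most $L+3=21$. Call a group *full* if it contains a criterion of every type.

**Lemma 1.** *The following hold for any collection of cells.*

*(i) On a group that is not full, the efficient columns are those that vanish on it. No column is strictly efficient on it, and no cell column is weakly efficient on it.*

*(ii) On a full group, a cell column beats every column outside its cell by at least 1.*

*(iii) For a standard partition, each guard has a group on which it beats every other column by at least 1.*

**Proof.** (i) If type $\alpha$ is missing, both $w^{1,\alpha}$ and $w^{2,\alpha}$ vanish on the group. All entries of $A$ are nonnegative, and those of cell columns are positive.

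(ii) A cell column beats a column of another cell at a type where its own label is smaller, by at least $8-7=1$. It beats $z^i$ at any criterion other than $i$, beats $z^*$ at type 3, and beats $w^{k,\alpha}$ at type $\alpha$.

(iii) For $z^i$, take the group containing $i$, and let it contain $H_c$. Then $z^i$ beats the cell columns and the other $z^j$ at $i$, beats $z^*$ at $(c,3)$, and beats $w^{k,\alpha}$ at $(c,\alpha)$.

For $z^*$, take the group containing $H_1$. It beats each cell column and each $z^i$ at $(1,1)$ or $(1,2)$, and beats $w^{k,\alpha}$ at $(1,\alpha)$.

For $w^{k,\alpha}$, take the group containing $H_k$. This guard vanishes at $d-1\ge3$ criteria of $H_k$. Each cell column, each $z^i$, the column $z^*$ and each $w^{k',\beta}$ with $\beta\ne\alpha$ is at least 2 at one of these criteria. The remaining guard $w^{3-k,\alpha}$ is beaten at $(k,\alpha)$. □

By (ii), efficiency of any of the three kinds on a full group is decided within the cell. We may therefore speak of cell vectors instead of their columns.

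**Proof of Theorem 1.** Let $e$ be the indicator vector of the criteria of type 1. The *separating cell* is
$$0,\ 0,\ e,\ y^1,\dots,y^s,$$
where $y^c$ equals $-1$ on $H_c\cup V$ and $1$ elsewhere.

Add to $\Phi$ the clause $(\{i\},\dots,\{i\})$ for each $i\in V$. For each $c\in N_s$, also add an auxiliary clause with $C_c=\{(c,2)\}$ and all other sets empty. For every clause $C$ of the enlarged system and each $\theta\in\{0,1\}$, form the *clause cell* $0,u^1,\dots,u^s$, where
$$u^c_i=\begin{cases}1&\text{if } i\in C_c,\text{ or } i=(k,2)\text{ with }k\ne c,\\ -1&\text{if } i=(c+1,1),\\ -\theta&\text{if } i=(c,3),\\ 0&\text{otherwise.}\end{cases}$$
Here $c\pm1$ is taken modulo $s$. This gives $\kappa$ cells in all.

On a group $J$ with $H_c\subseteq J\subseteq H_c\cup V$, a clause cell has two properties:

(a) The vector $u^{c-1}$ beats all other vectors of the cell at $(c,1)$.

(b) The zero vector beats every $u^k$, $k\ne c$, at $(c,2)$. It beats $u^c$ if $J\cap C_c\ne\emptyset$. If $J\cap C_c=\emptyset$, then $u^c$ equals $-\theta$ at $(c,3)$ and vanishes on the rest of $J$.

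Let $\pi$ be any partition. We distinguish four cases.

*Case 1. No group is full.* By Lemma 1(i) and (3), $\rho_2=0$. If $\pi\ne\pi_0$, take $i$ in a group with at least two criteria. The guard $z^i$ is weakly efficient on this group but vanishes on no group. So it is not in $T^n(A,\pi)$, and $\rho_1=0$ by (2).

For $\pi_0$, the inefficient columns are those without zero entries, namely $z^*$ and the cell columns. For each of them, $-\mu(t,\pi_0)$ is half its least entry. Hence $\rho_1=\delta/2$.

*Case 2. Some full group $J$ lies in none of the sets $H_c\cup V$.* Each $y^c$ equals 1 somewhere on $J$. So the zero vector of the separating cell is efficient on $J$. It has a duplicate, and therefore $\rho_2=0$.

The vector $e$ is weakly efficient on $J$. The zero vector dominates it on every full group, and it is inefficient on the other groups by Lemma 1(i). Hence $\rho_1=0$.

In the two remaining cases a full group exists, and every full group $J$ satisfies $H_c\subseteq J\subseteq H_c\cup V$ for some $c$. Say that a clause $C$ is *met* if $J\cap C_c\ne\emptyset$ for some such $J$ and $c$.

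*Case 3. Some clause of the enlarged system is not met.* Apply (b) and Lemma 1(i) to its two cells. For $\theta=0$, the zero vector is efficient on the full groups and strictly efficient on no group. For $\theta=1$, it is weakly efficient on the full groups and efficient on no group. Both radii vanish.

*Case 4. All clauses are met.* The auxiliary clauses force each $H_c$ to lie in a full group, and the clauses $(\{i\},\dots,\{i\})$ force each $i\in V$ to lie in one. Thus this case occurs exactly when $\pi=\pi_x$ and $x$ satisfies $\Phi$.

By (a), (b) and Lemma 1, every guard and every vector of a clause cell has $\mu(t,\pi)\ge1/2$. So does $y^c$, which beats the rest of its cell on $H_c$. The guards $w^{1,1}$ and $w^{2,1}$ differ by at most 1 in each row, so the value $1/2$ is attained.

The remaining vectors are $0,0,e$. On the $c$-th group, $y^c$ is smaller than each of them by at least 1 in every criterion. So they are inefficient and have $\mu(t,\pi)\le-1/2$. Equality holds for the zero vectors, by Lemma 1(ii) and because cell vectors have no entry below $-1$. Now (1) gives $\rho_1=\rho_2=1/2$. □

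**Corollary 1.** *Let $s\ge2$, $d=4$ and $n>4s$. For every set $X$ of standard partitions there is a problem with $n$ criteria whose quasi-stable partitions form exactly $X$, and whose stable partitions form exactly $X\cup\{\pi_0\}$. For $s=\lfloor n/\ln n\rfloor$, the number of standard partitions is*
$$s^{\,n-4s}=\mathcal B_n\exp\bigl(-(3+o(1))n\bigr).$$

**Proof.** The clause with $C_c=V\setminus x^{-1}(c)$ is violated only by $x$. Take one such clause for each $\pi_x\notin X$; the number of columns may be exponential.

For the stated $s$, we have $(n-4s)\ln s=n\ln n-n\ln\ln n-4n+o(n)$. On the other hand, $\ln\mathcal B_n=n\ln n-n\ln\ln n-n+o(n)$ by [5]. □

Thus the values of both radii at all other partitions, including the Pareto and jointly-extremal ones, do not determine whether a given standard partition is stable or quasi-stable.

## 3 Greatest radii

Consider two questions about a given problem.

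**(S)** Is some partition other than $\pi_0$ stable?

**(Q)** Is some partition quasi-stable?

**Theorem 2.** *Let $T$ be given as a list. Questions (S) and (Q) are NP-complete, even for one-element trajectories and entries in $\{0,\dots,21\}$. Moreover, for each fixed $k$ and either radius, it is NP-hard to approximate the maximum over all partitions within the factor $2^{n^k}$ for rational matrices.*

**Proof.** Membership in NP follows from (1). For hardness, take $s=2$, let $V$ be the variables of a 3-CNF formula, and read $x(i)=1$ as "true". For each clause, let $C_1$ consist of its unnegated variables and $C_2$ of its negated ones.

Apply Theorem 1 with $d=2\lceil\log_2\kappa\rceil$. For $\delta=1$, both answers are affirmative exactly when the formula is satisfiable. For $\delta=2^{-2n^k-1}$, both maxima equal $1/2$ if the formula is satisfiable and are at most $\delta/2$ otherwise. □

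Complete enumeration answers both questions in time $\mathcal B_n$ times a polynomial. Any saving in the exponent would transfer to satisfiability with clauses of arbitrary width.

**Corollary 2.** *Let $\gamma>0$. Suppose that (S) or (Q), for listed $T$ and integer matrices, can be answered in time $\mathcal B_n^{\gamma}$ times a polynomial in the input length. Then satisfiability of CNF formulas with $N$ variables and $M$ clauses of arbitrary width can be decided in time $2^{(\gamma+o(1))N}M^{O(1)}$.*

**Proof.** Put $r=\lfloor\log_2(N/\log_2^2N)\rfloor$ and $s=2^r$. Split the variables into $v=\lceil N/r\rceil$ blocks of size $r$, adding dummy variables if needed, and let $V$ be the set of blocks. For each Boolean clause, let $C_c$ consist of the blocks whose $c$-th assignment satisfies it.

Theorem 1 with $d=4$ and $\delta=1$ gives $n=v+4s=(1+o(1))N/\log_2N$. Hence $\mathcal B_n\le n^n\le2^{(1+o(1))N}$. □

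Corollary 2 is only an implication. We do not assume the Exponential Time Hypothesis, which concerns fixed clause width and has been reported to be false (see [6]).

Usually $T$ is given implicitly. In a *path problem*, $T$ is the set of source–sink paths of a two-terminal series-parallel digraph with arc set $N_m$, parallel arcs being allowed. Each scalar problem is then a shortest path problem.

**Theorem 3.** *For path problems, (S) and (Q) are $\Sigma_3^p$-complete, even for weights in $\{0,\dots,21\}$. This remains true if only partitions into two groups are allowed.*

**Proof.** By (2), a partition is stable if and only if every trajectory is either efficient on some group or weakly efficient on none. By (3), it is quasi-stable if and only if every trajectory is either strictly efficient on some group or efficient on none. In each alternative the first condition is in coNP and the second in NP. So both properties are in $\Pi_2^p$, and both questions are in $\Sigma_3^p$.

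For hardness we use the $\Sigma_3^p$-complete problem of deciding $\exists\xi\,\forall\eta\,\exists\zeta\ \varphi(\xi,\eta,\zeta)$, where $\varphi$ is a CNF formula with three literals per clause [7, 8].

Let $s=2$ and $\delta=1$, and let $V$ be the set of literals of the $\xi$-variables. For each complementary pair $\ell,\bar\ell\in V$, put the clauses $(\{\ell,\bar\ell\},\emptyset)$ and $(\emptyset,\{\ell,\bar\ell\})$ into $\Phi$. The solutions $x$ of $\Phi$ correspond to the assignments of $\xi$, the true literals being those in $x^{-1}(1)$.

Choose $d$ of polynomial size, large enough for $\kappa+1$ binary labels. We also require that all literals $\ell$ of all variables, and all clauses $D$ of $\varphi$, receive distinct criteria $h(\ell),h(D)\in H_1\setminus\{(1,1)\}$. To the cells of Theorem 1 add one more cell, with vectors of two kinds.

- For each assignment $\tau$ of all variables, take a vector $p^\tau$. For every false literal $\ell$, it equals 2 at $h(\ell)$, and also at $\ell$ if $\ell\in V$. At $h(D)$ it equals twice the number of false literals of $D$. Elsewhere it is 0.
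- For each assignment $\sigma$ of $\eta$, take the three vectors $q^\sigma,q^\sigma,q^\sigma+e$. Here $q^\sigma$ equals 1 on $V$ and at $h(\ell)$ for every $\eta$-literal $\ell$ true under $\sigma$. Elsewhere it is 5.

The resulting list of columns is the list of path vectors of a digraph of polynomial size, which is a parallel composition of the following branches.

- Each guard and each column of an old cell is a single arc.
- The columns $p^\tau$ come from a chain. Its first arc carries the column corresponding to the zero vector under the new label. Then each variable has a pair of parallel arcs, carrying the contributions to $p^\tau$ of its two values.
- The other new columns come from a second chain. Its first arc carries the column of the vector equal to 1 on $V$ and at $h(\ell)$ for all $\eta$-literals, and to 5 elsewhere. Then each $\eta$-variable has a pair of parallel arcs, adding 4 at $h(\ell)$ for its false literal $\ell$. Three parallel arcs with weights $0,0,e$ end the chain.

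All weights lie in $\{0,\dots,21\}$. Conditions (2) and (3) depend only on the list of vectors $f(t)$, so we may argue with columns.

Lemma 1 holds for any cells, so Cases 1–3 of Theorem 1 are unaffected. It remains to consider $\pi_x$ for a solution $x$ of $\Phi$. By Case 4, each old column is then strictly efficient on some group or weakly efficient on none. Put $J_c=H_c\cup x^{-1}(c)$ for $c=1,2$.

Every $p^\tau$ is strictly efficient on $J_1$. Indeed, it beats $p^{\tau'}$ at $h(\ell)$ for a literal true under $\tau$ and false under $\tau'$, and it beats the vectors of the second kind at $(1,1)$.

No vector of the second kind is weakly efficient on $J_2$. Indeed, these vectors are positive, while $p^\tau$ vanishes on $J_2$ if $\tau$ makes all literals of $x^{-1}(2)$ true.

On $J_1$, the vector $p^\tau$ is smaller than $q^\sigma$ in every criterion if $\tau$ extends $(x,\sigma)$ and satisfies $\varphi$. Otherwise $p^\tau$ exceeds both $q^\sigma$ and $q^\sigma+e$ at some $\ell\in x^{-1}(1)$, some $h(\ell)$, or some $h(D)$.

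Consequently, if every $\sigma$ has a satisfying extension, no vector of the second kind is weakly efficient on either group. Both radii are then positive.

Suppose instead that some $\sigma$ has no satisfying extension. On $J_1$, the vectors $q^\sigma$ and $q^\sigma+e$ beat all $p^\tau$. They also beat the vectors belonging to any $\sigma'\ne\sigma$, at a suitable $h(\ell)$. So $q^\sigma$ is efficient on $J_1$ and has a duplicate. The vector $q^\sigma+e$ is weakly efficient on $J_1$ and is dominated by $q^\sigma$ on both groups. Both radii vanish.

Thus (S) and (Q) are each equivalent to the truth of the quantified formula, and only partitions into two groups can witness them. □

**Corollary 3.** *Unless the polynomial hierarchy collapses, neither (S) nor (Q) can be answered for path problems in polynomial time, even with an oracle that evaluates formulas (1) for any path problem with integer weights and any one partition.*

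**Proof.** By (1), the conditions $\rho_1\le r$ and $\rho_2\le r$ are in $\Sigma_2^p$. A finite radius is a fraction with denominator at most $m$ and is at most $\max|a_{ij}|$. So the oracle can be simulated by binary search with a $\Sigma_2^p$ oracle. Theorem 3 would then give $\Sigma_3^p=\Delta_3^p$. □

## 4 Least quasi-stability radius

From now on $T$ is given as a list and $A$ is rational. For nonempty $K\subseteq N_n$, let $\pi[K]$ be the partition consisting of $K$ and singletons.

Given $t\in T$ and $I\subseteq N_n$, define $K(t,I)$ by the following procedure. Start with $K=I$. While $K\neq\emptyset$ and some trajectory dominates $t$ on $K$, delete from $K$ the criteria in which that trajectory is smaller than $t$.

The procedure stops within $n$ steps, and the final set is empty or $t$ is efficient on it. It also contains every $J\subseteq I$ on which $t$ is efficient. Indeed, a trajectory dominating $t$ on a superset of $J$ must agree with $t$ on $J$, so no criterion of $J$ is ever deleted.

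**Theorem 4.** *The minimum of $\rho_2(A,\pi)$ over all partitions is attained at one of the at most $n|T|^2$ partitions $\pi[K]$ with*
$$K=K(t,I)\ne\emptyset,\qquad I=\{i: f_i(t')-f_i(t)\le f_j(t')-f_j(t)\},\qquad t\ne t',\ j\in N_n.$$
*It can therefore be computed in polynomial time.*

**Proof.** Let $\pi$ attain the minimum $r$. By (1), $r=\mu(t,\pi)$ for a trajectory $t$ efficient on some $J\in\pi$. Let $t'$ and $j\in J$ attain the minimum and the maximum in $\mu(t,J)$.

Then $J\subseteq I$, so $J\subseteq K$ and $t$ is efficient on $K$. By the definition of $I$, we have $\mu(t,K)\le\mu(t,J)\le r$. Every criterion $i$ lies in a group of $\pi$, so $\mu(t,\{i\})\le r$. Hence $\rho_2(A,\pi[K])\le r$. □

## 5 Least stability radius

The stability radius presents an extra difficulty. Because of ties, a jointly-extremal trajectory may be inefficient for some partition, and then $\rho_1=0$ by (2).

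For a *prescribed* trajectory, recognizing this is NP-complete. To see it, take the variables and clauses of a CNF formula as criteria, and take a zero column. For each literal add a column equal to $-1$ at its variable, $0$ at the clauses containing it, and $1$ elsewhere. The zero column is dominated on a group exactly when the group consists of one variable and of clauses containing one fixed literal of that variable. So it is inefficient for some partition exactly when the formula is satisfiable.

Nevertheless, the existence of *some* such trajectory can be recognized in polynomial time.

Subtract from each criterion its minimum over $T$. Let $Y$ be the set of distinct criterion vectors of the trajectories in $C^n(A)$. Every $y\in Y$ is nonnegative, and its zero set $Z(y)=\{i:y_i=0\}$ is nonempty.

A *cover* of $y$ is a set $W\subseteq Y\setminus\{y\}$ with $Z(y)\subseteq\bigcup_{w\in W}Z(w)$. It is *eliminating* if there are pairwise distinct indices $i_w$, $w\in W$, with $w_{i_w}<y_{i_w}$.

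**Lemma 2.** *A trajectory with vector $y\in Y$ is inefficient for some partition if and only if $y$ has an eliminating cover. Such a partition can be obtained from the cover in polynomial time.*

**Proof.** Given the cover, start a group with each $i_w$; these indices lie outside $Z(y)$. Put each $i\in Z(y)$ into the group of some $w$ with $w_i=0$, and leave the other criteria as singletons. Then $y$ is dominated on every group.

Conversely, suppose $y$ is dominated on every group. For each group $J$ meeting $Z(y)$, choose a dominating vector $w$ and an index $i_w\in J$ with $w_{i_w}<y_{i_w}$. The vector $w$ vanishes on $J\cap Z(y)$, so it belongs to $Y$. If the same $w$ is chosen several times, keep one of its indices. □

Call $F\subseteq Y$ a *cluster* if $|F|\ge3$ and there are a vector $u\geq0$ and distinct indices $b(y)\in Z(u)$, $y\in F$, such that

- each $y\in F$ differs from $u$ exactly at $b(y)$;
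- no vector of $Y\setminus F$ vanishes at any $b(y)$.

The vector $u$ is the componentwise minimum of any two members of $F$.

Distinct clusters have no common member and no common index. Indeed, suppose $F$ and $F'$, with vectors $u$ and $u'$, share either. Then $u'$ vanishes at an index of $F$. At least two members of $F'$ vanish there too, so they belong to $F$, and $u=u'$. Every member of $F'$ now vanishes at some index of $F$, so $F'\subseteq F$. By symmetry $F'=F$.

**Lemma 3.** *Some vector of $Y$ has an eliminating cover if and only if some vector outside all clusters has a cover. In polynomial time one can find an eliminating cover or establish that none exists.*

**Proof.** Let $y$ belong to a cluster $F$. It vanishes at $b(w)$ for all $w\in F\setminus\{y\}$. So any cover of $y$ contains some $w\in F$, and it contains a second member of $F$ to cover $b(w)$. Both are smaller than $y$ only at $b(y)$, so the cover is not eliminating. This proves the "only if" part.

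For the converse, first test all covers of size at most 2. If one is eliminating, we are done. Assume that none is.

*Step 1. If $y\neq w$, then $Z(y)\not\subseteq Z(w)$.* Otherwise $\{w\}$ covers $y$. Since this cover is not eliminating, $w\ge y$. But then $\{y\}$ is an eliminating cover of $w$.

*Step 2. If $\{w,w'\}$ covers $y$, then $y$ lies in a cluster.* By Step 1, the sets $Z(w)\setminus Z(y)$ and $Z(w')\setminus Z(y)$ are nonempty. They are contained in $\{i:w_i<y_i\}$ and $\{i:w'_i<y_i\}$ respectively. The cover is not eliminating, so all four sets equal one singleton $\{b(y)\}$.

Hence $Z(w)\subseteq Z(y)\cup Z(w')$, and likewise with $w$ and $w'$ exchanged. The same argument thus gives indices $b(w)$ and $b(w')$. At each of the three indices, the corresponding vector is positive and the other two vanish. At all other indices the three vectors agree. So each of them arises from one vector $u$, the minimum of any two of them, by raising one zero coordinate.

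Let $F$ consist of all vectors of $Y$ that arise from $u$ in this way. By Step 1, their raised coordinates are distinct. Suppose that $z\in Y\setminus F$ vanishes at $b(x)$ for some $x\in F$. Take $x'\in F\setminus\{x\}$. Then $\{x,z\}$ covers $x'$. By what was just proved, $z$ arises from $\min(x,x')=u$ by raising one zero coordinate, a contradiction. So $F$ is a cluster.

Any member of a cluster is covered by two other members. Hence listing the covers of size 2 yields all clusters. A vector $y$ has a cover exactly when $Y\setminus\{y\}$ is one, which is also easy to test.

*Step 3. Descent.* Let $y$ lie outside all clusters and have a cover $W$. We find either an eliminating cover of $y$, or a smaller cover of another vector outside all clusters.

Order each cluster cyclically. To a cluster member $w\in W$ assign the index $i_w=b(w^+)$, where $w^+$ is its successor. These indices are distinct. The vector $w$ vanishes at $i_w$, whereas every vector outside the clusters, including $y$, is positive there.

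Let $W_0$ be the rest of $W$. For $w\in W_0$ put $R_w=Z(w)\setminus Z(y)$. These sets are nonempty by Step 1, and they avoid the indices already assigned. None contains another: if $R_w\subseteq R_{w'}$, then $\{y,w'\}$ covers $w$, contrary to Step 2.

If the sets $R_w$ have a system of distinct representatives, then $W$ is eliminating. Otherwise, using bipartite matching, find an inclusion-minimal $W'\subseteq W_0$ whose sets have no such system. By Hall's theorem [9] and minimality, $R=\bigcup_{w\in W'}R_w$ has exactly $|W'|-1$ elements, and it remains the union after any one set is omitted.

Take $w\in W'$. We have $|W'|\ge2$, and no set contains another, so $R_w\ne R$. Thus $|R_w|\le|W'|-2$. It follows that $y$, together with at most $|W'|-2$ members of $W'\setminus\{w\}$, covers $w$. This cover is smaller than $W$.

After at most $|Y|$ repetitions we obtain an eliminating cover. □

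**Theorem 5.** *If some vector of $Y$ outside all clusters has a cover, then $\min_\pi\rho_1(A,\pi)=0$. Otherwise the minimum is attained at one of the at most $|T|^2$ partitions $\pi[I]$ with*
$$I=\{i:f_i(t')\le f_i(t)\}\ne\emptyset,\qquad t\ne t'.$$
*In both cases a minimizing partition can be found in polynomial time.*

**Proof.** In the first case, Lemmas 2 and 3 produce a partition for which a jointly-extremal trajectory is inefficient. That trajectory is weakly efficient on some group, so $\rho_1=0$ by (2).

In the second case, the lemmas give $C^n(A)\subseteq T^n(A,\pi)$ for all $\pi$. If every radius is infinite, there is nothing to prove. Otherwise let $\pi$ attain the minimum $r$. By (1), $r=-\mu(t,J)$ for some $t\notin T^n(A,\pi)$ and $J\in\pi$.

Let $t'$ dominate $t$ on $J$, and define $I$ from this pair. Then $J\subseteq I$, and $t'$ dominates $t$ on $I$. Since $t\notin C^n(A)$, the trajectory $t$ is inefficient on every singleton as well. Hence $t\notin T^n(A,\pi[I])$, and
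$$\rho_1(A,\pi[I])\le-\mu(t,I)\le-\mu(t,J)=r.\qquad\square$$

**Corollary 4.** *For listed $T$ and rational $A$, one can decide in polynomial time whether all partitions are stable, and whether all partitions are quasi-stable.*

We end with the related work. For a fixed optimality principle, general qualitative stability conditions are given in [10], and algorithms for the stability radius of a single solution in [11, 12]. Decomposition of the criteria into groups is studied as a decision-making method in [13]. Selecting a smallest set of criteria that preserves dominance is shown to be NP-hard in [14]. To our knowledge, the extreme values of the two radii over partitions have not been considered before. Packing logarithmically many Boolean variables into one many-valued variable, as in Corollary 2, is a standard device (compare [15]). The use of a minimal violator of Hall's condition in Lemma 3 is akin to the argument of [16] for minimally unsatisfiable formulas.
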